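\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx,hyperref,etoolbox}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\sd}{\mathbin{\triangle}}
\numberwithin{equation}{section}
\AtEndEnvironment{proof}{\qed}
\begin{document}
\title{The Multiple-Choice Secretary Problem\\ with a Class of Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider selecting $k$ candidates of maximum total value from a randomly ordered stream when the advice is a family of possible top-$k$ sets, such as those produced by a class of models. Let $d$ be the VC dimension of the family, and let $m$ be the number of optimal candidates missed by its best member. Without knowing $m$, our algorithm has competitive ratio $1-O(\sqrt{d+m}/k)$. It is exactly optimal when a designated member of the family is correct, and its ratio is always $1-O(1/\sqrt k)$. The loss is tight in the worst case over families, for all $d,m\le k$. For every individual family with at least two members, we also characterize, up to absolute constants, the optimal loss on instances whose top-$k$ set lies in the family. It is determined by the error of an offline problem: locating rank $k$ from a random sample. The results are information-theoretic; we do not claim polynomial running time.
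\end{abstract}

\section{Introduction}\label{sec:intro}

In the multiple-choice secretary problem, $n$ candidates reveal their values in random order, and up to $k$ of them may be hired, each at the moment of arrival. The \emph{loss} of an algorithm is one minus its competitive ratio against the $k$ best candidates. With no further information, the optimal loss is $\Theta(1/\sqrt k)$~\cite{kleinberg}. A decision maker usually knows something about the candidates beforehand, and would like to know how much that knowledge is worth.

Fujii and Yoshida~\cite{fujii} model this knowledge as one predicted value per candidate. Their algorithm hires from the predicted top-$k$ set, or \emph{shortlist}, and abandons the predictions after the first large error. Yuan, Cai, Gao, and Tang~\cite{yuan} show that it can be tuned to have loss $O(\min\{1/\sqrt k,\varepsilon\})$, where $\varepsilon$ is the largest relative error. They also observe that a shortlist and a cutoff value are all the advice it needs.

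This guarantee improves on Kleinberg's only when a single predictor, fixed in advance, is nearly right about every relevant candidate. Often much less is known. There may be several competing predictors. Scores may be reliable within groups but biased between them. A model may have parameters that must be fitted during the interviews. In each case the advice is a \emph{family} of shortlists. The right member has to be learned while hiring, although an interview never reveals whether the candidate is among the best $k$.

\paragraph{Our results.}
Suppose that the family has VC dimension $d$ and that its best member misses $m$ optimal candidates. We give an algorithm that does not know $m$ and selects a set $A$ with
\[
\E[v(A)]\ge\left(1-O\!\left(\frac{\sqrt{d+m}}{k}\right)\right)\OPT .
\]
The values are arbitrary nonnegative numbers, and the missed candidates may carry almost all of $\OPT$. The formula gives perfect consistency at $d=m=0$. Since $d,m\le k$, it also gives Kleinberg's rate on every input. We prove a matching lower bound for worst-case families.

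Table~\ref{tab:comparison} lists some consequences. For example, one arbitrarily wrong value prediction costs $O(1/k)$, where the guarantee of~\cite{yuan} is $O(1/\sqrt k)$. Our error $m$ counts candidates and $\varepsilon$ measures values, so our bound does not imply the $O(\varepsilon)$ term of~\cite{fujii,yuan}.

We then characterize the value of each individual family with at least two members. On instances whose optimum lies in the family, the best possible loss is $\Theta((1+R^*)/k)$. Here $R^*$ is the minimax error, measured in sample positions, of locating rank $k$ from a random sample. This can be well below the VC bound. If the candidates come in pairs and exactly one of each pair is optimal, then $d=k$, but the optimal loss is $\Theta(k^{-2/3})$.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
Work & Advice & Loss\\
\midrule
Kleinberg~\cite{kleinberg} & None & $\Theta(1/\sqrt k)$\\
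Fujii--Yoshida~\cite{fujii}\quad & One value vector & $O(\min\{\log k/\sqrt k,\varepsilon\})$\\
Yuan et al.~\cite{yuan} & One value vector & $O(\min\{1/\sqrt k,\varepsilon\})$\\
\midrule
This paper & Worst family of dimension $d$ & $\Theta(\sqrt{d+m}/k)$\\
 & One shortlist & $\Theta(\sqrt m/k)$\\
 & $\ell$ shortlists & $O(\sqrt{\log\ell+m}/k)$\\
 & Rankings within $b$ groups & $O(\sqrt{b+m}/k)$\\
 & Linear scores of $b$ features & $O(\sqrt{b+m}/k)$\\
\bottomrule
\end{tabularx}
\caption{Loss under different forms of advice. The best shortlist allowed by the advice misses $m$ optimal candidates.}\label{tab:comparison}
\end{table}

\section{Problem and algorithm}\label{sec:model}

\subsection{Model and prediction error}

There is a known set $N$ of $n\ge k$ labeled candidates with fixed, unknown values $v_i\ge0$. They arrive in uniformly random order. Each arrival reveals a label and a value and must be accepted or rejected irrevocably. The accepted set $A$ has size at most $k$. Ties in value are broken by label. Let $O$ be the top-$k$ set and $\OPT=v(O)=\sum_{i\in O}v_i$. The loss on an instance is $1-\E[v(A)]/\OPT$, or zero if $\OPT=0$. We call $\OPT-v(A)$ the \emph{regret}.

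The advice is a family $\cP$ of $k$-subsets of $N$ with a designated member $P_0$. Its VC dimension $d$ is the largest size of a set $T$ such that every subset of $T$ equals $P\cap T$ for some $P\in\cP$. The prediction error is
\[
m=\min_{P\in\cP}|O\setminus P|.
\]
A family of $\ell$ shortlists has $d\le\log_2\ell$. The shortlists that take a prefix of a predicted ranking in each of $b$ groups have $d\le b$. The shortlists cut out by halfspaces from feature vectors in $\mathbb R^b$ have $d\le b+1$.

In the analysis we name candidates by their true ranks, which the algorithm does not see. Thus $v_1\ge\dots\ge v_n$ and $O=[k]$, where $[j]=\{1,\dots,j\}$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We write $\|X\|_q=(\E|X|^q)^{1/q}$.

\subsection{Algorithm design}\label{sec:algorithm}

A \emph{$t$-sample} $S$ contains each candidate independently with probability $t$. Let $s_a$ be the true rank of the $a$th best member of $S$, with $s_a=0$ for $a\le0$ and $s_a=n$ for $a>|S|$. The number $s_a$ is in general unknown to the algorithm, but one comparison decides whether a new candidate lies in $[s_a]$.

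A \emph{cutoff estimator} is a randomized rule that receives $t$ and the labels and values of a $t$-sample, and returns an integer $a$. Its estimate of $k$ is $\widehat\rho=s_a$, and its \emph{error} is $t\,\E|\widehat\rho-k|$.

From a $t$-sample we can generate $j$ independent, possibly overlapping, $(t/j)$-samples, because their union has rate at most $t$. Our algorithm runs the estimator on eleven such samples and takes the median of the eleven cutoffs. We call the result $\rho_t$.

As usual, we simulate independent uniform arrival times in $[0,1]$. The set $S_t$ of arrivals before time $t$ is then a $t$-sample. The algorithm also simulates $k$ dummy candidates of value zero, which rank last and are hidden from the estimator. In its analysis we may therefore assume $n\ge2k$.

The algorithm takes an integer $R\ge1$, the anticipated error of the estimator. We assume $k\ge100R$, since otherwise its guarantee is trivial. Define
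\[
\cT=\{2^{-j}:j\ge2,\ 2^{-j}\ge R/k\},\qquad \varphi(z)=(1+z/R)^{-2},
\]
\[
\lambda_t=\min\{t^{-1/4},\sqrt{tk/R}\},\qquad W_t=\lceil R\lambda_t\rceil .
\]
Let $J_t$ be the symmetric integer random variable with $|J_t|\le W_t$ and $\Prob(|J_t|\ge j)=\varphi(j)$ for $j=0,\dots,W_t$. It serves only to define the weights of an average.

\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\vspace{6pt}
\textbf{Algorithm 1. Averaged prices with repayment}\\
\textit{Input:} a cutoff estimator, capacity $k$, and an integer $R\ge1$.\\
Accept the first $k$ candidates recommended by the following rules.
\begin{enumerate}
\item Before time $\min\cT$, recommend nobody.
\item At each time $t\in\cT$, compute $\rho_t$ and $r=|S_t\cap[\rho_t]|$. Let $y_a$ be the $a$th largest value in $S_t$, or zero if there is none. Set the price $p_t=\E_{J_t}[y_{r+J_t}]$. During the \emph{epoch} $[t,2t)$, recommend $i$ if $i\in[s_{r-W_t}]$, or if $i\in[s_{r+W_t}]$ and $v_i\ge p_t$.
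\item At time $1/2$, compute $\rho=\rho_{1/2}$ and $r=|S_{1/2}\cap[\rho]|$. Let the \emph{surplus} $Y$ be the number of recommendations so far minus $r$. Put $\rho'=s_{r-2Y}$ and $Z=[\rho]\sd[\rho']$. From now on recommend $i$ exactly when $i\in[\rho]$, but reverse this decision for the first $|Y|$ arrivals in $Z$.
\end{enumerate}
\vspace{2pt}\hrule
\end{minipage}
\end{center}

\subsection{Main guarantees}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $\cP$ and $P_0$ but not $m$, satisfies on every instance
\[
\E[v(A)]\ge\left(1-C\frac{\sqrt{d+m}}k\right)\OPT .
\]
If $O=P_0$, it selects $O$ on every arrival order.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all integers $k\ge1$ and $0\le d,m\le k$, there is a family of VC dimension at most $d$ on at most $3k$ candidates for which every algorithm has loss at least $c\sqrt{d+m}/k$ on some instance with prediction error at most $m$.
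\end{theorem}

For a given family, let $L^*(\cP)$ be the infimum over algorithms of the worst loss on instances with $O\in\cP$. Its offline counterpart is
\[
R^*(\cP)=\inf_{\text{estimators}}\ \sup_{0<t\le1}\ \sup_{v:\,O\in\cP}\ t\,\E|\widehat\rho-k| .
\]

\begin{theorem}\label{thm:every}
Every family $\cP$ of at least two $k$-subsets of $N$ satisfies
\[
c\,\frac{1+R^*(\cP)}k\le L^*(\cP)\le C\,\frac{1+R^*(\cP)}k .
\]
\end{theorem}

Both upper bounds rest on the following reduction.

\begin{theorem}\label{thm:reduction}
Fix an instance and a number $M\ge0$, neither known to the algorithm. If the estimator satisfies
\begin{equation}\label{eq:accuracy}
t\,\E|\widehat\rho-k|\le R+\sqrt{tM}\qquad\text{for all }0<t\le1,
\end{equation}
then Algorithm~1 has loss at most $C(R+\sqrt M)/k$ on this instance.
\end{theorem}

\section{Proof overview and sampling setup}\label{sec:setup}

Sections~\ref{sec:setup}--\ref{sec:second} prove Theorem~\ref{thm:reduction}. Write
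\[
\mu=\OPT/k,\qquad \tau=v_k\le\mu,\qquad \Lambda=R+\sqrt M .
\]
The goal is expected regret $O(\Lambda\mu)$.

\paragraph{The cost of a mistake.}
Let $Q$ be the recommended set, and call the members of $Q\sd O$ \emph{mistakes}. With $\cost(D)=\sum_{i\in D}|v_i-\tau|$, we have
\begin{equation}\label{eq:identity}
\OPT-v(A)=\cost(Q\sd O)+\tau(k-|Q|)+v(Q\setminus A).
\end{equation}
Because the values are sorted,
\begin{equation}\label{eq:sorted}
\cost([j]\sd O)\le|j-k|\,\mu\quad(0\le j\le n),\qquad v_i\le2\mu\quad(i>k/2).
\end{equation}

Using $\rho_t$ itself as the threshold would allow about $R$ mistakes in each of about $\log(k/R)$ epochs. We avoid this logarithm by making the mistakes cheap. The argument has three parts.
\begin{enumerate}
\item Charge the mistakes of an epoch to value levels, so that each level receives charge $O(R)$ over all epochs.
\item Show that the same charges pay for canceling the surplus $Y$.
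\item Show that $|Q|$ is then close to $k$, which bounds the last two terms of~\eqref{eq:identity}.
\end{enumerate}

\paragraph{Sample ranks and true ranks.}
For a $t$-sample $S$, let $K=|S\cap O|$ and $\delta(j)=\bigl||S\cap[j]|-K\bigr|$. Let $\Gamma\ge1$ be the least number such that, for all $0\le j\le n$,
\begin{equation}\label{eq:gamma}
t|j-k|+1\le\Gamma(\delta(j)+1),\qquad \delta(j)+1\le\Gamma(t|j-k|+1).
\end{equation}
Since $\delta(s_a)\le|a-K|$, every integer $a$ satisfies
\begin{equation}\label{eq:marker}
t|s_a-k|\le\Gamma(|a-K|+1).
\end{equation}

\begin{lemma}\label{lem:gamma}
We have $\Prob(\Gamma>u)\lesssim e^{-cu}$. In particular, each fixed moment of $\Gamma$ is bounded by an absolute constant.
\end{lemma}
\begin{proof}
Let $u\ge16$. On each side of $k$, the count $\delta(j)\sim\Bin(|j-k|,t)$ is nondecreasing in $|j-k|$. Divide that side into blocks $2^i\le t|j-k|+1<2^{i+1}$, $i\ge0$.

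If $\delta(j)+1>u(t|j-k|+1)$ somewhere in block $i$, then the count at its far end exceeds $u2^i-1$, while its mean is below $2^{i+1}$. By Chernoff's bound this has probability at most $e^{-cu2^i}$. If $t|j-k|+1>u(\delta(j)+1)$ somewhere in block $i$, then $2^{i+1}>u$. The count at the near end is then below $2^{i+1}/u$, while its mean is at least $2^i-1$. This has probability at most $e^{-c2^i}$. Sum over the blocks.
\end{proof}

By~\eqref{eq:accuracy} and Markov's inequality, each of the eleven estimates has $t|\widehat\rho-k|>u(R+\sqrt{tM})$ with probability at most $11/u$. The median does so only if six of them do, which has probability $O(u^{-6})$. Hence
\begin{equation}\label{eq:median}
\|t(\rho_t-k)\|_5\lesssim R+\sqrt{tM}.
\end{equation}

\section{Before time $1/2$: averaged prices}\label{sec:first}

Fix $t\in\cT$ and take $S=S_t$. We omit the subscript $t$ when it is clear. Put
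\[
\xi=\Gamma\left(1+\frac{t|\rho_t-k|}{R}\right).
\]
Then $1\le\Gamma\le\xi$, and~\eqref{eq:gamma} gives $|r-K|+1\le R\xi$. By~\eqref{eq:median}, Lemma~\ref{lem:gamma}, and H\"older's inequality,
\begin{equation}\label{eq:moments}
R\,\|\Gamma\xi\|_2\lesssim R+\sqrt{tM},\qquad\text{and}\qquad
\E[\Gamma^2\xi^4]\lesssim1\quad\text{if }tM\le R^2.
\end{equation}

Let $n_p=|\{i:v_i\ge p\}|$. The epoch recommends the arrivals in $[\pi]$, where
\[
\pi=\max\{s_{r-W},\min\{n_p,s_{r+W}\}\}.
\]
Define $f_t=t|\pi-k|$. Given the past, each unseen candidate arrives in the epoch independently with probability $t/(1-t)\le2t$. The expected number of mistakes in the epoch is therefore at most $2f_t$. From~\eqref{eq:marker} and $W\le2R\lambda$,
\begin{equation}\label{eq:window}
f_t\le\max_{\pm}t|s_{r\pm W}-k|\le R\Gamma(\xi+2\lambda).
\end{equation}

Call the epoch \emph{good} if $tM\le R^2$ and $\xi\le\lambda/6$, and \emph{bad} otherwise. This is determined at time $t$. In a good epoch the right side of~\eqref{eq:window} is less than $R\lambda^2/2$, so
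\begin{equation}\label{eq:good}
f_t\le\tfrac12\min\{R/\sqrt t,\ tk\},\qquad |s_{r\pm W}-k|<k/2 .
\end{equation}
Thus $y_{r-W},\dots,y_{r+W}$ are values of actual sample members, and all are at most $2\mu$. Also $|r-K|<W$, so $s_{r-W}\le k<s_{r+W}$. Consequently, in a good epoch,
\begin{equation}\label{eq:sides}
\pi<k\ \Longrightarrow\ n_p\le\pi,\qquad \pi>k\ \Longrightarrow\ n_p\ge\pi .
\end{equation}

For bad epochs it is enough to count mistakes.

\begin{lemma}\label{lem:bad}
We have $\bigl\|\sum_{t\text{ bad}}f_t\bigr\|_2\lesssim\Lambda$.
\end{lemma}
\begin{proof}
If $tM\le R^2$ and the epoch is bad, then $\lambda<6\xi$, so $f_t\le13R\Gamma\xi\le78R\Gamma\xi^2/\lambda$. By~\eqref{eq:moments}, these epochs contribute at most a constant times
\[
\sum_{t\in\cT}\frac R{\lambda_t}\le R\sum_{t\in\cT}\left(t^{1/4}+\sqrt{\frac R{tk}}\right)\lesssim R.
\]
If $tM>R^2$, then~\eqref{eq:moments} and~\eqref{eq:window} give $\|f_t\|_2\lesssim\sqrt{tM}+R/\sqrt t$. The sum of this over dyadic $t\in(R^2/M,1]$ is $O(\sqrt M)$.
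\end{proof}

For a good epoch, put $h_t=\lfloor R/t\rfloor$. Since $\lambda\ge6$, we have $h_t\le k/36$. Define
\[
w_t=\max\{p_t,v_{k-h_t}\}-\min\{p_t,v_{k+h_t}\}.
\]
This is the length of an interval that contains the price and all values within $h_t$ ranks of $k$. It will bound both the cost of a mistake and the cost of offsetting it later. The next lemma is the main step.

\begin{lemma}\label{lem:charge}
We have $\E\sum_{t\text{ good}}f_tw_t\lesssim R\mu$.
\end{lemma}
\begin{proof}
Let $\nu(x)=|\{i:v_i>x\}|$ and $\Delta(x)=|\nu(x)-k|$. Define the deterministic quantity
\[
\Psi_t=\int_0^{2\mu}t\Delta(x)\,\varphi(t\Delta(x))\,dx .
\]
Since $z\varphi(z)\le\min\{z,R^2/z\}$, the integrands sum over dyadic $t$ to at most $4R$. Hence $\sum_t\Psi_t\le8R\mu$. By~\eqref{eq:moments}, it suffices to show that every good epoch satisfies
\begin{equation}\label{eq:charge}
f_tw_t\le256\,\Gamma^2\xi^4\,\Psi_t .
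\end{equation}

Fix the history at the start of a good epoch. All probabilities below refer to $J$ alone. Let $V=y_{r+J}\in[0,2\mu]$. Because $p$ is the mean of $V$, we may define
\[
D=\E(V-p)^+=\E(p-V)^+ .
\]

\emph{Bounding $w_t$ by $D$.}
Let $j=|r-K|+1+\max_\pm\delta(k\pm h_t)$. By~\eqref{eq:gamma},
\[
j\le R\xi+\Gamma(R+1)\le3R\xi\le W .
\]
If $J\le-j$, then $r+J\le|S\cap[k-h_t]|$, so $V\ge v_{k-h_t}$. If $J\ge j$, then $r+J>|S\cap[k+h_t]|$, so $V\le v_{k+h_t}$. Each event has probability $\varphi(j)/2\ge1/(32\xi^2)$. Using the two expressions for $D$, we obtain
\begin{equation}\label{eq:wD}
w_t=(v_{k-h_t}-p)^++(p-v_{k+h_t})^+\le64\,\xi^2D .
\end{equation}

\emph{Bounding $f_tD$.}
We may assume $\pi\ne k$. We write
\[
D=\int_p^{2\mu}\Prob(V>x)\,dx\quad\text{if }\pi<k,\qquad
D=\int_0^p\Prob(V\le x)\,dx\quad\text{if }\pi>k .
\]
Take $x$ in the interior of the range of integration. By~\eqref{eq:sides}, $\nu(x)\le\pi<k$ in the first case and $\nu(x)\ge\pi>k$ in the second. Either way, $f_t\le t\Delta(x)$.

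In the first case, $V>x$ means $r+J\le K-\delta(\nu(x))$. In the second, $V\le x$ means $r+J>K+\delta(\nu(x))$. Each event implies $\delta(\nu(x))\le|J|+|r-K|$. By~\eqref{eq:gamma}, it therefore implies $t\Delta(x)\le\Gamma(|J|+R\xi)$, and so
\[
1+t\Delta(x)/R\le2\Gamma\xi\,(1+|J|/R).
\]
Since $\Prob(1+|J|/R\ge u)\le u^{-2}$ for all $u>0$, the integrand is at most $4\Gamma^2\xi^2\varphi(t\Delta(x))$. Thus $f_tD\le4\Gamma^2\xi^2\Psi_t$. Together with~\eqref{eq:wD}, this proves~\eqref{eq:charge}.
\end{proof}

\begin{corollary}\label{cor:first}
The mistakes made before time $1/2$ have expected cost $O(\Lambda\mu)$.
\end{corollary}
\begin{proof}
Since $\min\cT<2R/k$, Step~1 costs at most $2R\mu$ in expectation. Given the past, epoch $t$ has expected cost at most $2t\cost([\pi]\sd O)$. This is at most $2f_t\mu$ by~\eqref{eq:sorted}. In a good epoch, \eqref{eq:sides} shows that every member of $[\pi]\sd O$ has value between $p$ and $\tau$, so the bound improves to $2f_tw_t$. Apply Lemmas~\ref{lem:bad} and~\ref{lem:charge}.
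\end{proof}

\section{After time $1/2$: repaying the surplus}\label{sec:second}

In this section $S$, $K$, and $\Gamma$ refer to time $1/2$. Put
\[
\zeta=|\rho-k|,\qquad h=\max\{\zeta,|\rho'-k|\},\qquad g=\sum_{t\text{ good}}f_t .
\]
Let $F_0$ count the mistakes in Step~1, and let $F_t$ count those in epoch $t$. We collect the smaller error terms in
\[
\eta=1+2\zeta+F_0+4\sum_{t\text{ bad}}f_t+\Bigl(\sum_{t\in\cT}(F_t-4f_t)\Bigr)^+ .
\]
Given the past, $F_t$ is binomial with mean at most $2f_t$, so $e^{F_t-4f_t}$ has conditional mean at most one. Hence $\E\exp\sum_t(F_t-4f_t)\le1$, and the last term of $\eta$ has bounded second moment. Also, $F_0$ is binomial with mean at most $2R$. With~\eqref{eq:median} and Lemma~\ref{lem:bad}, this gives $\|\eta\|_2\lesssim\Lambda$.

The number of recommendations before time $1/2$ differs from $K$ by at most $F_0+\sum_tF_t$, and $|r-K|\le\zeta$. Setting $G=4g+\eta$ and applying~\eqref{eq:marker} to $\rho'$, we get
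\begin{equation}\label{eq:G}
|Y|+\zeta+1\le G,\qquad h\le4\Gamma G .
\end{equation}

Let $B=\{i\le k/2:i\notin S\}$, and let $\cE$ be the event that $h<k/2$ and $|B|\ge k/8$.

\begin{lemma}\label{lem:safe}
The event $\cE$ fails with probability $O(\Lambda/k)$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:good} gives $g\lesssim R^{2/3}k^{1/3}$ on every outcome. If $h\ge k/2$, then $16\Gamma g\ge k/4$ or $4\Gamma\eta\ge k/4$. The first event has probability $O((R/k)^{4/3})$ because $\E\Gamma^2\lesssim1$. The second has probability $O(\Lambda/k)$ because $\E[\Gamma\eta]\le\|\Gamma\|_2\|\eta\|_2\lesssim\Lambda$. Finally, $\Prob(|B|<k/8)\le e^{-ck}$.
\end{proof}

\begin{lemma}\label{lem:repay}
The cost of the mistakes made after time $1/2$, multiplied by $\ind_\cE$, has expectation $O(\Lambda\mu)$.
\end{lemma}
\begin{proof}
Each such mistake lies in $[\rho]\sd O$ or comes from a reversed decision. The first kind costs at most $\zeta\mu$ in total. There are at most $G$ reversals. On $\cE$, each costs at most $\omega=v_{k-h}-v_{k+h}\le2\mu$.

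Let $g'$ be the sum of $f_t$ over good epochs with $th\le R$. These epochs have $h\le h_t$, and hence $\omega\le w_t$. For the other good epochs, \eqref{eq:good} and~\eqref{eq:G} give
\[
g-g'\le\sum_{t\in\cT:\,th>R}\frac R{2\sqrt t}\le2\sqrt{Rh}\le4\sqrt{R\Gamma G}.
\]
Therefore
\[
G\le4g'+\eta+16\sqrt{R\Gamma G}\le4g'+\eta+G/2+128R\Gamma .
\]
Solving for $G$ and multiplying by $\omega$, we obtain on $\cE$
\[
G\omega\le8\sum_{t\text{ good}}f_tw_t+2\mu\,(2\eta+256R\Gamma).
\]
The right side has expectation $O(\Lambda\mu)$ by Lemma~\ref{lem:charge}.
\end{proof}

It remains to account for unused or exceeded capacity.

\begin{lemma}\label{lem:capacity}
We have $\E\bigl[\ind_\cE\bigl(\tau(k-|Q|)+v(Q\setminus A)\bigr)\bigr]\lesssim\Lambda\mu$.
\end{lemma}
\begin{proof}
Let $u=|Z\setminus S|$. By Step~3, $|Q|=\rho+\operatorname{sign}(Y)(|Y|-u)^+$. In particular, $X=\bigl||Q|-k\bigr|$ is determined at time $1/2$, as are $B$ and $\cE$.

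Let $I(j)$ be the number of sampled members of $[j]\sd O$ minus the number of unsampled members. This is a sum of $|j-k|$ independent random signs. By Hoeffding's inequality and a sum over $j$, the variable $X_0=\max_j(|I(j)|-|j-k|/4)\ge0$ has bounded mean. On $\cE$, the cutoff $\rho'$ is an actual sample member, so $|Z\cap S|=2|Y|$ and $|\rho'-k|\le2|Y|+u+\zeta$. Thus
\[
2|Y|-u\le|I(\rho')|+|I(\rho)|\le X_0+\frac{2|Y|+u+\zeta}4+\zeta .
\]
Rearranging gives $|Y|-u\le X_0+\zeta$. Hence $X\le X_0+2\zeta$ on $\cE$, and $\E[X\ind_\cE]\lesssim\Lambda$.

Condition on a history in $\cE$. Clearly $\tau(k-|Q|)\le X\mu$. The set $Q\setminus A$ consists of at most $X$ final arrivals of $Q$. Those of rank greater than $k/2$ have total value at most $2X\mu$. For the others, note that $B\subseteq Q$ because $h<k/2$. If $X\le|B|$, they are among the last $X$ arrivals of $B$. Since $B$ arrives in uniform order, their expected value is at most $Xv(B)/|B|\le8X\mu$. If $X>|B|$, the same bound holds because $8X\mu\ge\OPT$. So the conditional mean of $v(Q\setminus A)$ is at most $10X\mu$.
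\end{proof}

\begin{proof}[of Theorem~\ref{thm:reduction}]
Outside $\cE$, bound the regret by $\OPT=k\mu$ and use Lemma~\ref{lem:safe}. On $\cE$, combine~\eqref{eq:identity} with Corollary~\ref{cor:first} and Lemmas~\ref{lem:repay} and~\ref{lem:capacity}. The expected regret is $O(\Lambda\mu)$.
\end{proof}

\section{Learning the cutoff}\label{sec:learning}

We now construct an estimator from $\cP$. We first suppose that we are told which sample members are optimal, and then remove this assumption.

We use the following theorem of Haussler, Littlestone, and Warmuth~\cite{hlw}. Take a family of subsets of a finite set with VC dimension at most $z$, and join two members when they differ in exactly one element. Then the edges can be oriented so that every outdegree is at most $z$.

\begin{lemma}\label{lem:learner}
There is a rule that maps each set $S\subseteq N$ and each subset of $S$ to a $k$-set $H$, such that on input $(S,O\cap S)$, with $S$ a $t$-sample,
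\[
t\,\E|H\sd O|\lesssim d+1+tm .
\]
\end{lemma}
\begin{proof}
For $T\subseteq N$ and $q\ge1$, let $\mathcal V_q$ be the family of subsets of $T$ within Hamming distance $q$ of $\{P\cap T:P\in\cP\}$. Put $z=\max\{d,q\}$. By Sauer's lemma, $\mathcal V_q$ has at most $(10e)^z(10e)^z<2^{10z}$ traces on a set of size $10z$. Its VC dimension is therefore at most $10(d+q)$. Fix an orientation of each $\mathcal V_q$ as above.

Orient each edge of the cube $2^T$ as in $\mathcal V_q$, where $q\in\{1,2,4,\dots\}$ is least such that $\mathcal V_q$ contains both endpoints. Consider a vertex at distance $j$ from the traces of $\cP$. Its edges use at most two values of $q$, both at most $2j+2$. Its outdegree is thus at most $20(d+2j+2)$.

Keep the given classification of $S$. For $i\notin S$, its two extensions to $T=S\cup\{i\}$ form an edge, and we classify $i$ according to the head. This is wrong exactly when the edge leaves $O\cap T$. The set $S\cup\{i\}$ is independent of whether $i\in S$. Summing over $i$, the expected number of errors is $(1-t)/t$ times the expected outdegree of $O\cap S$ in the cube $2^S$. The distance of $O\cap S$ from the traces has mean at most $2tm$, so the expected number of errors is at most $20(d+2+4tm)/t$. Finally, add or delete arbitrary candidates to reach size $k$. This at most doubles the number of errors.
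\end{proof}

The set $O\cap S$ is unknown, but it is a prefix of the sorted sample. We try every prefix and validate the results on a second sample. We then use the chosen shortlist only to count optimal candidates in a third sample. It has equally many false positives and false negatives, so they cancel in expectation. This is the source of the square root.

\begin{lemma}\label{lem:estimator}
There is a cutoff estimator, depending only on $\cP$, with error $O(\sqrt{d+1+tm})$ on every instance and for every $t\in(0,1]$.
\end{lemma}
\begin{proof}
Generate independent samples $S,S',S''$ of rate $t'=t/3$. Let $s_a$ and $K$ refer to $S$. For $0\le a\le|S|$, let $H_a$ be the output of Lemma~\ref{lem:learner} on $(S,S\cap[s_a])$. Define
\[
z_a=t'\,|H_a\sd[s_a]|,\qquad \widehat z_a=|S'\cap(H_a\sd[s_a])| .
\]
Choose $a^*$ to minimize the observable count $\widehat z_a$, and set $H=H_{a^*}$. Return as cutoff the $|H\cap S''|$th best member of $S''$, or rank zero if $H\cap S''$ is empty.

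Since $|H_a|=k$, we have $z_a\ge t'|s_a-k|$, and hence $t'|H_a\sd O|\le2z_a$. By the choice of $a^*$,
\[
z_{a^*}\le2\widehat z_K+\sum_a(z_a-2\widehat z_a)^+ .
\]
The set $H_K$ is computed from the correct classification. Lemma~\ref{lem:learner} and~\eqref{eq:marker} give
\[
\E\widehat z_K\le t'\,\E|H_K\sd O|+t'\,\E|s_K-k|\lesssim d+1+tm .
\]
Given $S$, the count $\widehat z_a$ is binomial with mean $z_a$. By Chernoff's bound,
\[
\E[(z_a-2\widehat z_a)^+\mid S]\le z_ae^{-z_a/8}\le6e^{-z_a/16}\le6e^{-t'|s_a-k|/16}.
\]
The sum over $a$ has expectation at most $6+6t'\sum_{i=1}^ne^{-t'|i-k|/16}\lesssim1$. We conclude that $t'\,\E|H\sd O|\lesssim d+1+tm$.

Given $H$, the difference $|H\cap S''|-|O\cap S''|$ has mean zero and variance at most $t'|H\sd O|$. Apply~\eqref{eq:marker} to $S''$, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem:gamma}.
\end{proof}

\section{Completing the main proofs}\label{sec:mainproof}

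\subsection{Proof of Theorem~\ref{thm:main}}

To obtain perfect consistency, we follow $P_0$ until it is contradicted. This is the switching idea of~\cite{fujii,yuan}, with a trigger that uses only comparisons. Say that $P_0$ is \emph{refuted} once an observed nonmember outranks an observed member. The current arrival counts as observed. We change Algorithm~1 as follows.
\begin{itemize}
\item If $k<100R$, select $P_0$.
\item Before time $1/2$, while $P_0$ is unrefuted, recommend exactly its members.
\item If $P_0$ is unrefuted at time $1/2$, replace Step~3 by recommending $P_0\cup[\sigma]$. Here $\sigma$ is the rank of the worst member of $P_0\cap S_{1/2}$, or zero if there is none.
\end{itemize}

\begin{lemma}\label{lem:consistent}
The modified algorithm selects $O$ whenever $O=P_0$, and it still satisfies Theorem~\ref{thm:reduction}.
\end{lemma}
\begin{proof}
We may assume $k\ge100R$. If $O=P_0$, then $P_0$ is never refuted and $[\sigma]\subseteq O$, so $Q=O$.

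In general, let $a=|P_0\setminus O|=|O\setminus P_0|$. The shortlist is refuted as soon as a member of each of these two sets has arrived. So the number $F'$ of mistakes made before time $1/2$ by following $P_0$ satisfies $\Prob(F'\ge j)\le2^{1-j}$. A candidate $i\le k/2$ outside $P_0$ outranks at least $k/2$ members of $P_0$. It is such a mistake only if it precedes all of them, which has probability at most $2/k$. Every other mistake costs at most $2\mu$. The expected cost of these $F'$ mistakes is thus $O(\mu)$.

The rules of Steps~1 and~2 do not depend on earlier decisions. Hence, after adding $F'$ to $\eta$, Sections~\ref{sec:first} and~\ref{sec:second} give expected regret $O(\Lambda\mu)$ for the algorithm that uses the modified first half and always uses Step~3. Regret is nonnegative, so it remains to bound the contribution of the event that $P_0$ is unrefuted at time $1/2$.

This event has probability at most $2^{1-a}$. On it, no member of $[\sigma]\setminus P_0$ is sampled, so $Q=P_0\cup[\sigma]$. The excess $X=|Q|-k$ is at most the length of the initial run of unsampled candidates in the ranking of $N\setminus P_0$, which has mean at most one. Except with probability $O(e^{-ck})$, we also have $\sigma>k/2$ and $|B|\ge k/8$. Then $v(O\setminus Q)\le2a\mu$, and the last paragraph of the proof of Lemma~\ref{lem:capacity} bounds the conditional mean of $v(Q\setminus A)$ by $10X\mu$. The total contribution is $O((a2^{-a}+1+ke^{-ck})\mu)=O(\mu)$.
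\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:estimator}, condition~\eqref{eq:accuracy} holds with $R=\lceil C\sqrt{d+1}\rceil$ and $M=C^2m$. Lemma~\ref{lem:consistent} gives loss $O(\sqrt{d+m+1}/k)$, which suffices if $d+m\ge1$. If $d=m=0$, then $\cP=\{P_0\}$ and $O=P_0$, so the loss is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Our lower bounds use integer values and the following observation. If all members of $O$ have value at least $2$, then the regret is at least the number of accepted candidates of value $1$. If all candidates outside $O$ have value $0$, then it is at least the number of rejected candidates of value $1$.

\begin{lemma}\label{lem:two}
If $|\cP|\ge2$, then $L^*(\cP)\ge1/(8k)$.
\end{lemma}
\begin{proof}
Take distinct $P,P'\in\cP$. Give value $2$ to $P\cap P'$, value $1$ to $P\setminus P'$, and value $0$ outside $P\cup P'$. One fair coin gives all of $P'\setminus P$ value $0$ or value $2$. Then $O=P$ or $O=P'$, respectively. With probability $1/2$, the first arrival in $P\sd P'$ has value $1$. The decision on it is independent of the coin, so it is wrong with probability $1/2$. The expected regret is at least $1/4$, and $\OPT\le2k$.
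\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We embed a three-value instance of the kind used for Kleinberg's lower bound~\cite{kleinberg,arlotto}. Assume $q=\max\{d,m\}\ge1$, and put $w=\lceil\sqrt q\rceil$. Take $k-q$ sure candidates and $2q+w$ contested candidates. Let $\mathcal Q$ consist of the $k$-sets containing all sure candidates. Its VC dimension is at most $q$. Use the advice $\mathcal Q$ if $d\ge m$, and a single member of $\mathcal Q$ otherwise. In both cases, every instance with $O\in\mathcal Q$ has prediction error at most $m$. It suffices to show $L^*(\mathcal Q)\ge c\sqrt q/k$, and by Lemma~\ref{lem:two} we may assume that $q$ is large.

Give the sure candidates value $3$, and give $w$ contested candidates value $1$. The other $2q$ receive value $0$ or $2$ by independent fair coins. Let $X$ be the number of twos. Then $O\in\mathcal Q$ and $\OPT\le3k$.

With probability at least $1/2$, the following hold at time $1/2$: at least $w/3$ ones have arrived, the number of observed twos is within $3\sqrt q$ of $q/2$, and the number of unrevealed coins is within $3\sqrt q$ of $q$. Given any such history, the central limit theorem shows that each of the events $X\ge q$ and $X\le q-w$ has probability at least $c$. The algorithm has already accepted at least $w/6$ ones or rejected at least $w/6$ ones. Accepting them is wrong on the first event, and rejecting them is wrong on the second. The expected regret is therefore $\Omega(\sqrt q)$.
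\end{proof}

\section{Extension: The optimal loss of every family}\label{sec:every}

Theorem~\ref{thm:reduction} turns an estimator into a selection algorithm. We now reverse the reduction. A selection algorithm, simulated on suitably distorted values, tests on which side of rank $k$ a block of candidates lies. We combine these tests in the manner of Birg\'e's estimators~\cite{birge}. No dummy candidates are used in this construction.

\begin{proof}[of Theorem~\ref{thm:every}]
The upper bound is Theorem~\ref{thm:reduction} with $R=\lceil R^*(\cP)\rceil+1$ and $M=0$. For the lower bound, let $\mathcal A$ have loss at most $\beta/k$ whenever $O\in\cP$. Lemma~\ref{lem:two} gives $\beta\ge1/8$, so it suffices to construct an estimator with error $O(\beta)$.

\emph{One test.}
Generate independent samples $S,S'$ of rate $t'=t/2$. Let $s_a$, $K$, and $\Gamma$ refer to $S$. For $1\le a<b\le|S|$, define
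\[
v'_i=2\cdot\ind_{\{i\le s_a\}}+2\cdot\ind_{\{i\le s_b\}}+\frac{v_i}{1+v_i}.
\]
These values can be computed for observed candidates. They are less than $5$ and induce the same ranking as $v$. Hence, given $S$, the expected regret of $\mathcal A$ on $v'$ is at most $5\beta$.

Feed $S'$ to $\mathcal A$ in random order with values $v'$. This is a prefix of a uniformly random order of $N$. Call $i$ a \emph{middle} candidate if $s_a<i\le s_b$. The test asserts ``$K\ge a$'' if $\mathcal A$ accepts more than half of the middle candidates in $S'$, and asserts ``$K<b$'' otherwise.

If $K<a$, then all members of $O$ have value at least $4$, and middle candidates have value less than $3$. If $K\ge b$, then the middle candidates lie in $O$ and have value at least $2$, and all values outside $O$ are less than $1$. So a false assertion forces the completed run to have regret at least half the number of middle candidates in $S'$. Given $S$, this number is binomial with mean $z=t'(s_b-s_a)$. The inequalities of Chernoff and Markov give
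\begin{equation}\label{eq:test}
\Prob(\text{the assertion is false}\mid S)\le e^{-z/8}+20\beta/z\lesssim\beta/z .
\end{equation}

\emph{Combining the tests.}
Run every test whose width $w=b-a$ is a power of two dividing $a$. Say that a test \emph{objects} to $x\in\{0,\dots,|S|\}$ if $[a,b]\subseteq[x-4w,x+4w]$ and its assertion would be false for $K=x$. Let $\psi(x)$ be the largest width of a test that objects to $x$, or zero if none does. Choose $\widehat x$ to minimize $\psi$, and return the cutoff $s_{\widehat x}$.

Suppose $x'-x\ge2$. Choose a power of two $w$ with $2w\le x'-x<4w$. Some test of width $w$ has $x<a<b\le x'$, and it objects to $x$ or to $x'$. Since $\psi(\widehat x)\le\psi(K)$, it follows that
\[
|\widehat x-K|\le4\psi(K)+1 .
\]

Fix $w$. Given $S$, at most eight tests of width $w$ can object to $K$. Each spans $w$ consecutive gaps among the $4w$ sample members closest to the boundary of $O$ on one side. Scan the ranks outward from that boundary. After any one of these $8w$ sample members, the next $\lfloor w/(2t')\rfloor$ ranks contain $w$ or more sample members with probability at most $e^{-w/6}$. So, except with probability $8we^{-w/6}$, all these tests have $z\ge w/2$. By~\eqref{eq:test},
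\[
\Prob(\psi(K)=w)\le8we^{-w/6}+O(\beta/w)\lesssim\beta/w .
\]
Summing over powers of two gives $\Prob(|\widehat x-K|+1>u\beta)\lesssim1/u$ for $u\ge1$. Now use~\eqref{eq:marker}, and apply Lemma~\ref{lem:gamma} to the event $\Gamma>u^{1/4}$. We obtain
\[
\Prob(t|s_{\widehat x}-k|>u\beta)\lesssim u^{-3/4}.
\]
Finally, run this procedure on three independent $(t/3)$-samples and return the median cutoff. Its tail is $O(u^{-3/2})$, so its error is $O(\beta)$.
\end{proof}

The next example shows that the VC dimension cannot replace $R^*$ in this characterization. The family has the largest possible dimension, $d=k$.

\begin{proposition}
Let $N$ consist of $k$ pairs, and let $\cP$ contain all sets with exactly one candidate from each pair. Then $L^*(\cP)=\Theta(k^{-2/3})$.
\end{proposition}
\begin{proof}
For $t\le k^{-1/3}$, return $a=|P_0\cap S|$. As in the last step of Lemma~\ref{lem:estimator}, the error is $O(1+\sqrt{tk})=O(k^{1/3})$. For larger $t$, mark the better member of each fully sampled pair. Return the worst marked candidate, or rank zero if there is none. Only members of $O$ are marked, each independently with probability $t^2$, so the error is at most $t\cdot t^{-2}\le k^{1/3}$. Theorem~\ref{thm:every} gives the upper bound.

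For the lower bound, assume by Lemma~\ref{lem:two} that $k$ is large. Let $\gamma=\alpha k^{-1/3}$ for a small constant $\alpha$. Each pair independently receives the values $\{2,0\}$ with probability $1-\gamma$. Otherwise it receives $\{2,1\}$ in the first scenario and $\{1,0\}$ in the second. The two values are assigned to the two members at random. In both scenarios $O\in\cP$.

Compare the observations up to time $\gamma$. Exactly one member of a given pair is seen with probability at most $2\gamma$, and the two laws of its value have squared Hellinger distance $O(\gamma^2)$. Both members are seen with probability $\gamma^2$, and then the squared distance is $O(\gamma)$. The sum over pairs is $O(k\gamma^3)=O(\alpha^3)$, so the total variation distance is at most $1/2$ for small $\alpha$.

Accepting a one is wrong in the first scenario, and rejecting it is wrong in the second. So in some scenario, with probability at least $1/4$, at least half of the decisions on ones made by time $\gamma$ are wrong. With probability at least $9/10$, there are at least $k\gamma^2/2$ such decisions. The expected regret is $\Omega(k^{1/3})$, and $\OPT\le2k$.
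\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Classical secretary selection.}
Kleinberg~\cite{kleinberg} obtained the optimal order of loss without advice. Arlotto and Gurvich~\cite{arlotto} analyze his hard example, and Mahdian et al.~\cite{mahdian} give an explicit proof of the $\Omega(\sqrt k)$ regret bound. Updating a threshold at doubling times comes from~\cite{kleinberg} and from online linear programming~\cite{agrawal}. Without advice, the bounds on the number of mistakes per epoch grow geometrically, so the last epoch dominates. With a learned shortlist they are equal, which is why we need averaged prices and repayment.

\paragraph{Predictions of candidate values.}
The closest works are those of Fujii and Yoshida~\cite{fujii} and Yuan et al.~\cite{yuan}. The cutoff variant in~\cite{yuan} suggested treating the advice as a set of candidates. Balkanski, Ma, and Maggiori~\cite{balkanski} add fairness guarantees in the same model. Chen and Tang~\cite{chen} determine the optimal robustness, about $0.306$, of perfectly consistent single-choice algorithms. Beyhaghi, He, and Musco~\cite{beyhaghi} obtain consistency with constant robustness for matroids, fractional knapsack, and matching. All of these use one fixed predictor.

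\paragraph{Many predictors and learning.}
Dinitz et al.~\cite{dinitz} study portfolios of predictors for other optimization problems. Cohen et al.~\cite{cohen} apply VC theory to threshold policies in a screening problem, where the goal is to retain few candidates while keeping an optimal solution. Lemma~\ref{lem:learner} is a variant of the one-inclusion learner~\cite{hlw}, whose extension to misspecified classes goes back to Long~\cite{long}. Counting a predicted set of known size in a sample is a control-variate technique, used similarly in prediction-powered inference~\cite{ppi}.

\end{document}
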